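\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tn}[1]{\|#1\|_{\mathbb{T}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title[Zero-free annuli for Kac polynomials]{Zero-free annuli for real Kac polynomials without moment assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 60G99, 30C15; Secondary 60E15}
\keywords{Heavy tails; Minimum modulus; Small ball probability; Zeros of random polynomials}

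\begin{abstract}
Let $W_n(z)=\sum_{j=0}^{n-1}\xi_jz^j$ have independent, identically distributed, non-degenerate real coefficients. With no moment assumption, we prove that $\min_{|z|=1}|W_n(z)|\le tn^{-1/2}$ has probability at most $C(t+n^{-1/2})$ for all $n\ge1$ and $t\ge0$, where $C$ depends on the law of $\xi_0$. If $\E[\xi_0^2]<\infty$, the same bound holds for the minimum over the annulus $||z|-1|\le tn^{-2}$. Both terms are needed for random signs. For $0<p<2$, we show that the annulus $||z|-1|\le\rho_n$ is free of roots with probability tending to one, for every non-degenerate law with $\E[|\xi_0|^p]<\infty$, if and only if $\rho_n=\mathrm{O}(n^{-3/2-1/p})$. The proof replaces the Salem--Zygmund inequality by estimates of spherical length.
\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

The distance from the roots of a polynomial to the unit circle governs the stability of an inverse digital filter. It also enters the conditioning of banded Toeplitz matrices, see \cite{Man}. This paper asks how small that distance can be for a random polynomial whose coefficients may have arbitrarily heavy tails.

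Let $\xi_0,\xi_1,\ldots$ be independent and identically distributed (iid) non-degenerate real random variables. We consider the Kac polynomial and its minimum modulus on an annulus,
\[
W_n(z)=\sum_{j=0}^{n-1}\xi_jz^j,\qquad m_n(\rho)=\min_{||z|-1|\le\rho}|W_n(z)|,\quad\rho\ge0.
\]
The annulus is free of roots exactly when $m_n(\rho)>0$. For a polynomial $P$, we write $\|P\|_2$ for the Euclidean norm of its coefficients and $h(P)$ for their largest modulus. The distance from $x\in\R$ to $\Z$ is $\tn{x}$.

Ibragimov and Zaporozhets \cite{IZa} proved that the roots concentrate almost surely at the unit circle precisely when $\E[\log(1+|\xi_0|)]<\infty$. A typical root lies at distance of order $1/n$ from the circle. This is due to Shepp and Vanderbei \cite{SV} in the Gaussian case, and to Ibragimov and Zeitouni \cite{IZe} for laws attracted to a stable law. For slowly varying tails, G\"otze and Zaporozhets \cite{GZ} showed that with high probability no root is that close.

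Shepp and Vanderbei predicted the order $n^{-2}$ for the nearest root. For light-tailed coefficients, including Gaussian and Rademacher ones, Konyagin and Schlag \cite{KS} obtained
\begin{equation}\label{eq:KS}
\limsup_{n\to\infty}\PP\big(m_n(tn^{-2})\le tn^{-1/2}\big)\le Ct\qquad\text{for fixed }t>0.
\end{equation}
Barrera and Manrique \cite{BM} treated centered coefficients of finite variance. Their theorem states that
\begin{equation}\label{eq:BM}
\PP\big(m_n(tn^{-2}(\log n)^{-3})\le tn^{-1/2}(\log n)^{-2}\big)=\mathrm{O}\big((\log n)^{-1/2}\big)
\end{equation}
for fixed $t\ge1$. They identified the Salem--Zygmund inequality as the step that prevents an extension to infinite variance.

Limit laws came later. In the Gaussian case, Yakir and Zeitouni \cite{YZ} found an exponential limit for $n^{1/2}m_n(0)$, and Michelen and Sahasrabudhe \cite{MS} found one for $n^2$ times the distance from the roots to the circle. Cook and Nguyen \cite{CN}, and Cook, Nguyen, Yakir and Zeitouni \cite{CNYZ}, extended these two results to centered sub-Gaussian coefficients. They note that a finite moment of sufficiently high order would be enough.

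Our main result is an inequality for every $n$ and at every scale, and it needs no moment. We keep only the following condition from \cite{BM}: for some $M,\gamma>0$ and $q\in(0,1)$,
\begin{equation}\label{H}\tag{\textbf{H}}
\sup_{u\in\R}\PP(|\xi_0-u|\le\gamma)\le1-q,\qquad\PP(|\xi_0|>M)\le q/2.
\end{equation}
Every non-degenerate law satisfies \eqref{H} with suitable parameters.

\begin{theorem}\label{thm:main}
Assume \eqref{H}. There is a constant $C=C(M,\gamma,q)$ such that for all $n\ge1$ and $\rho,\eta\ge0$,
\[
\PP\big(m_n(\rho)\le\eta\big)\le C\Big(\eta n^{1/2}+\E\big[\min\{1,\rho n^{3/2}\|W_n\|_2\}\big]+n^{-1/2}\Big).
\]
\end{theorem}

For moment conditions weaker than finite variance, the width given by this inequality is the best possible.

\begin{theorem}\label{thm:width}
Let $\Psi$ be an increasing homeomorphism of $[0,\infty)$ such that $\Psi(x)/x^2$ is non-increasing on $(0,\infty)$ and tends to $0$ at infinity. For a sequence $\rho_n\ge0$, the following are equivalent.
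\begin{enumerate}
\item[(i)] $\PP(m_n(\rho_n)>0)\to1$ for every non-degenerate real law such that $\E[\Psi(|\xi_0|)]<\infty$.
\item[(ii)] $\rho_n=\mathrm{O}\big(n^{-3/2}/\Psi^{-1}(\lambda n)\big)$ for some $\lambda>0$.
\end{enumerate}
\end{theorem}

An individual law with regular tails can have a wider zero-free annulus. To cover such laws, we prove Theorem \ref{thm:main} in the following more general form. Put $V(x)=\E[\xi_0^2;|\xi_0|\le x]$.

\begin{theorem}\label{thm:scale}
Assume \eqref{H}. Let $n\ge1$, $\kappa\in(0,1]$, $T\ge M$ and $b=(nV(T))^{1/2}$ satisfy
\begin{equation}\label{eq:adm}
T\le b,\qquad V(x)\ge\kappa(x/T)^{2-\kappa}V(T)\quad\text{for }M\le x\le T.
\end{equation}
Then, with $C=C(M,\gamma,q,\kappa)$, for all $\rho,\eta\ge0$,
\[
\PP\big(m_n(\rho)\le\eta\big)\le C\Big(\frac{\eta n}{b}+\rho n^2+\E\Big[\min\Big\{1,\frac{\rho n^2\|W_n\|_2}{b}\Big\}\Big]+n^{-1/2}\Big).
\]
\end{theorem}

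\begin{remark}
~
\begin{enumerate}
\item For every non-degenerate law, Theorem \ref{thm:main} gives
\[
\PP\Big(\min_{|z|=1}|W_n(z)|\le tn^{-1/2}\Big)\le C(t+n^{-1/2}),\qquad n\ge1,\ t\ge0.
\]
If $\E[\xi_0^2]<\infty$, then $\E\|W_n\|_2=\mathrm{O}(n^{1/2})$. Whatever the mean, it follows that
\begin{equation}\label{eq:var}
\PP\big(m_n(tn^{-2})\le tn^{-1/2}\big)\le C(t+n^{-1/2}),\qquad n\ge1,\ t\ge0,
\end{equation}
with $C$ depending on the law. This contains \eqref{eq:KS} and improves the right-hand side of \eqref{eq:BM} to $\mathrm{O}((\log n)^{-2})$.

\item Neither term in \eqref{eq:var} can be improved for Rademacher coefficients. The term $t$ is forced by \cite{CN,CNYZ}, and $\PP(W_n(1)=0)\sim(2/\pi n)^{1/2}$ for even $n$.

\item For $\Psi(x)=x^p$ with $0<p<2$, condition (ii) reads $\rho_n=\mathrm{O}(n^{-3/2-1/p})$. In particular, \eqref{eq:BM} becomes false if the second moment is replaced by a moment of lower order. The counterexamples are symmetric and have a smooth density. For $\Psi(x)=\log(1+x)$, condition (ii) says that $\rho_n$ decays exponentially.

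\item Let $\xi_0$ be attracted to an $\alpha$-stable law, $0<\alpha\le2$. Then $V$ varies regularly with index $2-\alpha$, and $x^2\PP(|\xi_0|>x)=\mathrm{O}(V(x))$, see \cite[Section 8.3]{BGT}. The number $a_n=\sup\{x:nV(x)\ge x^2\}$ satisfies $nV(a_n)=a_n^2$. By Potter's bounds \cite[Theorem 1.5.6]{BGT}, condition \eqref{eq:adm} holds for large $n$ with $T=b=a_n$ and a fixed small $\kappa$. For $0<t\le1$, truncation at $a_n/t$ and the same bounds give
\[
\E\big[\min\{1,t\|W_n\|_2/a_n\}\big]\le n\PP(|\xi_0|>a_n/t)+\frac{t\sqrt{nV(a_n/t)}}{a_n}\le Ct^{\kappa/2}.
\]
Hence $\PP(m_n(tn^{-2})\le ta_n/n)\le C(t^{\kappa/2}+n^{-1/2})$, so these laws retain the width $n^{-2}$.
\end{enumerate}
\end{remark}

Several ingredients of the proof are borrowed. The separate treatment of nearly rational angles goes back to \cite{KS}. Our Fourier estimates follow Hal\'asz \cite{Hal}, and Lemma \ref{lem:diff} is a variant of the differencing arguments in \cite{CN,DNN}. Lemma \ref{lem:length}(a) is a form of Spijker's lemma on the Riemann sphere, see Wegert and Trefethen \cite{WT}. Permuting the coefficients to obtain estimates free of moments is an idea used by S\"oze \cite{Soz} for real roots.

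Section \ref{sec:outline} reduces Theorems \ref{thm:main} and \ref{thm:scale} to four lemmas, which are proved in Section \ref{sec:proof}. Section \ref{sec:width} proves Theorem \ref{thm:width}. Appendix \ref{sec:app} contains two deterministic estimates.

\section{Outline of the proof}\label{sec:outline}

We freeze the large coefficients and regard the others as noise of size $b$. The frozen polynomial may move very fast along the circle. Nevertheless, its image has length $\mathrm{O}(nb)$ inside any disc of radius $b$, because its degree is less than $n$. A Kac--Rice type estimate therefore bounds the probability of a small value without any control of the supremum norm. More care is needed near roots of unity of bounded order, where the noise may be concentrated on a lattice.

In this section and the next we work under the assumptions of Theorem \ref{thm:scale}. The positive constants $c,C$ depend only on $M,\gamma,q,\kappa$. By scaling we take $M=1$. We may also assume that $n$ exceeds any such constant. Condition \eqref{H} gives
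\begin{equation}\label{eq:spread}
\PP(|\xi_0|\le1)\ge\tfrac12,\qquad\PP(|\xi_0|\le1,\ |\xi_0-u|>\gamma)\ge q/2\quad(u\in\R).
\end{equation}
In particular, $\gamma<1$ and $V(1)\ge c$. From \eqref{eq:adm} we obtain
\begin{equation}\label{eq:b}
nV(x)/x^2\ge\kappa(b/x)^\kappa\quad(1\le x\le T),\qquad cn^{1/2}\le b\le n^C,
\end{equation}
where the upper bound on $b$ follows by taking $x=1$.

\subsection*{Freezing the large coefficients}
Let $J=\{0\le j<n:|\xi_j|\le T\}$, and let $\mathcal F$ be generated by $J$ and the coefficients of $W_n$ with index outside $J$. Write $\PP_*$ and $\E_*$ for probability and expectation given $\mathcal F$. With $\mu=\E[\xi_0\mid|\xi_0|\le T]$ and $Y_j=\xi_j-\mu$, set
\[
G(z)=\sum_{j\in J}Y_jz^j,\qquad Q=W_n-G.
\]
Then $Q$ is $\mathcal F$-measurable. Under $\PP_*$, the $Y_j$ with $j\in J$ are iid and centered. Since $\E[\xi_0^2\mid|\xi_0|\le T]\le2b^2/n$, we have
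\begin{equation}\label{eq:Y}
|Y_j|\le2b,\qquad\E_*[Y_j^2]\le2b^2/n,\qquad\|Q\|_2\le\|W_n\|_2+2b.
\end{equation}
The conditional probability that we want will be bounded in terms of the $\mathcal F$-measurable quantity
\[
\eps=n^{-1/2}+\eta n/b+\rho n^2\big(1+\|Q\|_2/b\big).
\]

Put $N_1=\Z\cap[0,n/2)$, $N_2=\Z\cap[n/2,n)$ and $J_\nu=J\cap N_\nu$. Fix
\[
\ell_0=7\cdot4^{60},\qquad\Phi=\{2\pi k/\ell:k\in\Z,\ 1\le\ell\le\ell_0\},\qquad\tau=n^{-31/30}.
\]
Let $\Gamma\in\mathcal F$ be the event on which the following two properties hold. First, for $\nu=1,2$ and all complex $u,z$ with $|u|\le n^2$ and $|z|\le1+n^{-2}$,
\begin{equation}\label{eq:G1}
\sum_{j\in J_\nu}\tn{\re(uz^j)}^2\ge\frac12\sum_{j\in N_\nu}\tn{\re(uz^j)}^2-n^{2/3}.
\end{equation}
Second,
\begin{equation}\label{eq:G2}
|Q'(e^{i\phi})|\ge h(Q)-2bn^2\qquad\text{for all }\phi\in\Phi.
\end{equation}
We also need the event
\[
\Delta=\big\{\|G\|_2\le n^{1/4}b,\ \ |W_n'(e^{i\phi})|\ge h(W_n)\text{ for all }\phi\in\Phi\big\}.
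\]

\begin{lemma}\label{lem:A}
We have $\PP(\Gamma\cap\Delta)\ge1-Cn^{-1/2}$.
\end{lemma}

\subsection*{Decomposition of the annulus}
Each of the following sets is a union of at most $C$ closed arcs, and together they cover $\R/2\pi\Z$:
\begin{align*}
Z_1&=\{\theta:\dist(\theta,\pi\Z)\le n^{-2}\},\\
Z_2&=\{\theta:\dist(\theta,\pi\Z)\ge n^{-2},\ \dist(\theta,\Phi)\le\tau\},\\
Z_3&=\{\theta:\tau\le\dist(\theta,\pi\Z)\le2/n\},\\
Z_4&=\{\theta:\dist(\theta,\pi\Z)\ge2/n,\ \dist(\theta,\Phi)\ge\tau\}.
\end{align*}
Let $A_k$ be the event that $|W_n(re^{i\theta})|\le\eps b/n$ for some $\theta\in Z_k$ and some $r$ with $|r-1|\le\rho$.

\begin{lemma}\label{lem:B}
On $\Gamma\cap\{\eps\le1\}$ we have $\PP_*(A_1\cap\Delta)\le C\eps$.
\end{lemma}

\begin{lemma}\label{lem:C}
On $\Gamma\cap\{\eps\le1\}$ we have $\PP_*((A_2\cup A_3)\cap\Delta)\le C\eps$.
\end{lemma}

\begin{lemma}\label{lem:D}
On $\Gamma\cap\{\eps\le1\}$ we have $\PP_*(A_4\setminus(A_2\cup A_3))\le C\eps$.
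\end{lemma}

Since $\eta\le\eps b/n$, the four lemmas give
\[
\PP(m_n(\rho)\le\eta)\le Cn^{-1/2}+C\,\E[\min\{1,\eps\}].
\]
Together with \eqref{eq:Y}, this is Theorem \ref{thm:scale}.

To deduce Theorem \ref{thm:main}, take $T=M$ and $\kappa=1$. Then $b$ has order $n^{1/2}$, and \eqref{eq:adm} holds for large $n$. The term $\rho n^2$ may be replaced by $\min\{1,\rho n^2\}$. By \eqref{H}, we have $\|W_n\|_2\ge cn^{1/2}$ with probability at least $1/2$. Hence this term is at most $C\,\E[\min\{1,\rho n^{3/2}\|W_n\|_2\}]$, and Theorem \ref{thm:main} follows.

\section{Proof of Theorems \ref{thm:main} and \ref{thm:scale}}\label{sec:proof}

We identify $\C$ with $\R^2$ and use two classical inequalities, see \cite{Ess} and \cite[Section 7.3]{TV}. Esseen's inequality says that for a random vector $X\in\R^d$ and $\delta>0$,
\begin{equation}\label{eq:Ess}
\sup_w\PP(|X-w|\le\delta)\le C_d\,\delta^d\int_{|u|\le1/\delta}\big|\E e^{i\langle u,X\rangle}\big|\,du.
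\end{equation}
The Kolmogorov--Rogozin inequality says that if $X_1,\ldots,X_m$ are independent and real, with $\sup_w\PP(|X_k-w|\le a)\le1-q$ for each $k$, then
\begin{equation}\label{eq:KR}
\sup_w\PP(|X_1+\cdots+X_m-w|\le a')\le\frac{Ca'}{a\sqrt{qm}}\qquad(a'\ge a>0).
\end{equation}

\subsection{The exceptional events}
\begin{proof}[Proof of Lemma \ref{lem:A}]
The indices belong to $J$ independently, each with probability at least $1/2$. For fixed $(u,z)$, Hoeffding's inequality shows that \eqref{eq:G1} holds with $n^{2/3}/2$ in place of $n^{2/3}$, except with probability at most $\exp(-cn^{1/3})$. Both sums are $Cn^4$-Lipschitz in $(u,z)$. A union bound over an $n^{-5}$-net of size $n^C$ therefore gives \eqref{eq:G1} with the required probability.

By \eqref{eq:Y} and Markov's inequality, $\PP(\|G\|_2>n^{1/4}b)\le2n^{-1/2}$. Also $h(G)\le2b$ and $|G'(e^{i\phi})|\le bn^2$, so $\Delta$ implies \eqref{eq:G2}. It remains to prove that
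\begin{equation}\label{eq:der}
\PP\big(|W_n'(\omega)|<h\big)\le Cn^{-1/2},\qquad h=h(W_n),
\end{equation}
for each root of unity $\omega$ of order $\ell\le\ell_0$.

If $h\le n$, the event in \eqref{eq:der} implies $|\re\sum_jj\xi_j\omega^j|\le n$. Condition on all coefficients except those with $j\ge n/2$ and $\ell\mid j$. Then \eqref{eq:KR}, with $a=\gamma n/2$ and $a'=n$, bounds the probability by $Cn^{-1/2}$.

Now let $B$ be the event that $h>n$, that $|W_n'(\omega)|<h$, and that each residue class modulo $\ell$ contains at least $n/(4\ell)$ indices $j<n$ with $|\xi_j|\le1$. The last requirement fails with probability at most $Ce^{-cn}$, so it suffices to bound $\PP(B)$.

Given the multiset of their values, we may view the coefficients as a uniformly random arrangement of $n$ labelled items. Assume $h>n$, mark one item of modulus $h$, and let $j_0$ be its position. Put
\[
D=\{j_0\}\cup\{j:j\equiv j_0\ (\mathrm{mod}\ \ell),\ |\xi_j|\le1\}.
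\]
Choose $j\in D$ uniformly and exchange the items at $j$ and $j_0$. This leaves $D$ unchanged, so the transition kernel is symmetric and the new arrangement is again uniform. The exchange adds $\omega^{j_0}(j-j_0)(\xi_{j_0}-\xi_j)$ to $\omega W_n'(\omega)$. Thus, if the new arrangement lies in $B$, then $|D|\ge n/(4\ell)$ and, in terms of the old arrangement,
\[
\big|\omega^{1-j_0}W_n'(\omega)+(j-j_0)\xi_{j_0}\big|<h+n<2h.
\]
As $|\xi_{j_0}|=h$, at most four integers $j$ satisfy this inequality. Hence $\PP(B)\le16\ell/n$, which proves \eqref{eq:der}.
\end{proof}

For the rest of this section we fix an outcome of the conditioning in $\Gamma\cap\{\eps\le1\}$. In particular,
\begin{equation}\label{eq:eps}
\rho\le n^{-2},\qquad\eps b\ge c.
\end{equation}

\subsection{Small ball estimates}
Write $\mathcal L(X,\delta)=\sup_w\PP_*(|X-w|\le\delta)$. For $\theta\notin\pi\Z$ and $0\le j<n$, define
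\begin{equation}\label{eq:v}
s(\theta)=\min\{1,n|\sin\theta|\},\qquad v_j(\theta)=\Big(\cos j\theta,\frac{\sin j\theta}{s(\theta)}\Big).
\end{equation}
Since $|\sin j\theta|\le s(\theta)$, we have $|v_j(\theta)|\le\sqrt2$.

\begin{lemma}\label{lem:ball}
The following estimates hold, with $\nu=1,2$.
\begin{enumerate}
\item[(a)] If $\delta\ge1$, then $\mathcal L(G(\pm1),\delta)\le C\delta/b$.
\item[(b)] If $\delta\ge1$ and $\dist(\theta,\pi\Z)\ge n^{-2}$, then
\[
\mathcal L\Big(\sum_{j\in J_\nu}Y_jv_j(\theta),\delta\Big)\le C\delta^2/b^2.
\]
\item[(c)] If $\delta\ge n^{-2}$ and $z=re^{i\theta}$, with $|r-1|\le n^{-2}$ and $\dist(\theta,\Phi)\ge\tau$, then
\[
\mathcal L\Big(\sum_{j\in J_\nu}Y_jz^j,\delta\Big)\le\frac{C\delta^2}{s(\theta)b^2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\chi$ be the conditional characteristic function of $Y_j$, $j\in J$. Let $\xi,\xi'$ be independent copies of $\xi_0$. From $|\chi|\le\exp(-(1-|\chi|^2)/2)$ we get
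\begin{equation}\label{eq:chi}
|\chi(t)|\le\exp\Big(-\tfrac12\E\big[1-\cos(t(\xi-\xi'));\ |\xi|,|\xi'|\le T\big]\Big).
\end{equation}
By \eqref{eq:spread}, $\E[(u-\xi')^2;|\xi'|\le1]$ is at least $q\gamma^2/2$ for all real $u$, and at least $u^2/8$ for $|u|\ge2$. It is therefore at least $cu^2$, which gives
\[
\E[(\xi-\xi')^2;\ |\xi|,|\xi'|\le x]\ge cV(x)\qquad(x\ge1).
\]

Suppose that $0<y\le1$ and that real numbers $t_j$ satisfy
\begin{equation}\label{eq:t}
|t_j|\le\tfrac32y,\qquad\sum_{j\in J_\nu}t_j^2\ge cny^2.
\end{equation}
Restrict the expectation in \eqref{eq:chi} to $|\xi|,|\xi'|\le x:=\min\{T,1/y\}$, where $|t_j(\xi-\xi')|\le3$. Using \eqref{eq:b}, we find
\begin{equation}\label{eq:low}
\prod_{j\in J_\nu}|\chi(t_j)|\le e^{-cny^2V(x)}\le\exp\big(-c\min\{(by)^2,(by)^\kappa\}\big).
\end{equation}
With $y=|u|$, the right-hand side has integral at most $Cb^{-d}$ over $u\in\R^d$, for $d=1,2$.

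Taking $u=1/2$ and $z=1$ in \eqref{eq:G1} shows that $|J_\nu|\ge cn$. So \eqref{eq:t} holds when all $|t_j|=y$, and \eqref{eq:Ess} gives (a).

Next let $\dist(\theta,\pi\Z)\ge n^{-2}$, so that $s=s(\theta)\ge1/(2n)$. For a unit vector $a=(a_1,a_2)$,
\[
\tfrac13\langle a,v_j(\theta)\rangle=\re\big(\tfrac13(a_1-ia_2/s)e^{ij\theta}\big)\in[-\tfrac12,\tfrac12].
\]
By \eqref{eq:G1} and Lemma \ref{lem:gram}, $\sum_{j\in J_\nu}\langle a,v_j(\theta)\rangle^2\ge cn$. Thus $t_j=\langle u,v_j(\theta)\rangle$ satisfies \eqref{eq:t} with $y=|u|$ when $0<|u|\le1$. This proves (b).

For (c), put $t_j=\re(\bar uz^j)=r^j\langle\tilde u,v_j(\theta)\rangle$, where $\tilde u=(u_1,su_2)$. If $0<|u|\le1$, then \eqref{eq:t} holds with $y=|\tilde u|$. These $u$ contribute at most $C/(sb^2)$ to the integral in \eqref{eq:Ess}.

If $1\le|u|\le n^2$, restrict \eqref{eq:chi} to the event $\{|\xi|,|\xi'|\le1,\ |\xi-\xi'|>\gamma\}$, which has probability at least $q/4$. On this event, $u'=(\xi-\xi')\bar u/(2\pi)$ satisfies $\gamma/(2\pi)\le|u'|\le n^2$. By \eqref{eq:G1} and Lemma \ref{lem:diff},
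\[
\sum_{j\in J_\nu}\big(1-\cos(t_j(\xi-\xi'))\big)\ge8\sum_{j\in J_\nu}\tn{\re(u'z^j)}^2\ge n^{3/4}.
\]
These $u$ contribute at most $\pi n^4\exp(-cn^{3/4})$, which is at most $C/b^2$ by \eqref{eq:b}.
\end{proof}

\subsection{Crossings and spherical length}
For a $C^1$ curve $f$ in $\R^2$ and a compact interval $I$, put
\[
\Lambda(f,I)=\int_I\frac{b\,|f'(\theta)|}{b^2+|f(\theta)|^2}\,d\theta.
\]
Up to a constant factor, this is the length of $f/b$ on the Riemann sphere.

\begin{lemma}\label{lem:cross}
Let $f,w_j:I\to\R^2$ be $C^1$ curves, non-random under $\PP_*$, with $|w_j|\le2$ and $|w_j'|\le2n$. Put $g_\nu=\sum_{j\in J_\nu}Y_jw_j$ and $F=f+g_1+g_2$. Suppose that $0<\delta\le6b$ and that $\mathcal L(g_\nu(\theta),2\delta)\le K\delta^2/b^2$ for $\theta\in I$ and $\nu=1,2$. Then, at every point of $I$,
\begin{equation}\label{eq:rice}
\E_*\big[|F'|^k\one_{\{|F|\le2\delta\}}\big]\le CK\delta^2\Big(\frac{|f'|^k}{b^2+|f|^2}+n^kb^{k-2}\Big),\qquad k=1,2.
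\end{equation}
Moreover,
\begin{equation}\label{eq:cross}
\PP_*\Big(\min_I|F|\le\delta\Big)\le CK\,\frac\delta b\,\big(1+n|I|+\Lambda(f,I)\big).
\end{equation}
\end{lemma}

\begin{proof}
Fix $\theta$, and write $B=\{|F(\theta)|\le2\delta\}$ and $g=g_1+g_2$. If $X\ge0$ depends on only one of the families $(Y_j)_{j\in J_1}$ and $(Y_j)_{j\in J_2}$, then integration over the other gives $\E_*[X\one_B]\le K\delta^2b^{-2}\E_*[X]$. By \eqref{eq:Y}, it follows that
\[
\E_*\big[(b^2+|g|^2+n^{-2}|g'|^2)\one_B\big]\le CK\delta^2.
\]
On $B$ we have $b^2+|f|^2\le C(b^2+|g|^2)$. Hence $\PP_*(B)\le CK\delta^2/(b^2+|f|^2)$. These two bounds and the inequality $|g'|\le nb+|g'|^2/(nb)$ give \eqref{eq:rice}.

Suppose that $\min_I|F|\le\delta$. Either $|F|\le2\delta$ at the left endpoint of $I$, or the curve crosses the ring $\{\delta\le|w|\le2\delta\}$. The first case has probability at most $K\delta^2/b^2\le6K\delta/b$. In the second case, $\int_I|F'|\one_{\{|F|\le2\delta\}}\,d\theta\ge\delta$. Markov's inequality and \eqref{eq:rice} with $k=1$ now yield \eqref{eq:cross}.
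\end{proof}

\begin{lemma}\label{lem:length}
Suppose that both coordinates of $f$ are real trigonometric polynomials of degree at most $n$.
\begin{enumerate}
\item[(a)] If $|I|\le2\pi$, then $\Lambda(f,I)\le4\pi n$.
\item[(b)] If $0<|I|\le4/n$ and $\sup_\R|f|\le n^5(b+|f(\theta_0)|)$ for some $\theta_0\in I$, then
\[
\Lambda(f,I)\le C+\frac{C\log n}{\log(8/(n|I|))}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The quantity $\Lambda(f,I)$ is at most the sum, over the two coordinates $u$ of $f$, of
\[
\int_I\frac{b\,|u'|}{b^2+u^2}\,d\theta=\int_\R\mathcal N(y)\frac{b\,dy}{b^2+y^2},\qquad\mathcal N(y)=\#\{\theta\in I:u(\theta)=y\}.
\]
Since $\mathcal N(y)\le2n$ for almost every $y$, part (a) follows.

For (b), rotate $\R^2$ so that the two coordinates of $f(\theta_0)$ have the same modulus. With $B=b+|u(\theta_0)|$, we then have $\sup_\R|u|\le2n^5B$. For $|y-u(\theta_0)|\le B/n$ we have $b/(b^2+y^2)\le8/B$, so these $y$ contribute at most $32$ to the integral.

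Let $y$ be any other value taken by $u$. Bounding each Fourier coefficient by the supremum gives $|u-y|\le Cn^6B$ on the complex disc $|\theta-\theta_0|\le8/n$. At the center, $|u-y|\ge B/n$. Jensen's formula gives $\mathcal N(y)\le\log(Cn^7)/\log(8/(n|I|))$, and (b) follows.
\end{proof}

\subsection{Estimates near $1$ and $-1$}
We begin by moving from the annulus to the circle. If $|r-1|\le\rho$ and $j<n$, then $|r^j-1|\le2\rho n$. On $\Delta$, the Cauchy--Schwarz inequality gives
\[
\sum_j|\xi_j|\,|r^j-1|\le2\rho n^{3/2}\big(\|Q\|_2+n^{1/4}b\big)\le2\eps bn^{-1/4}.
\]
Recall that $|\sin j\theta|\le n|\sin\theta|$. On $\Delta$, the inequality $|W_n(re^{i\theta})|\le\eps b/n$ therefore implies
\begin{equation}\label{eq:proj}
|W_n(e^{i\theta})|\le3\eps bn^{-1/4},\qquad|\im W_n(e^{i\theta})|\le\eps b\big(n^{-1}+n|\sin\theta|\big).
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:B}]
On $A_1\cap\Delta$, the bounds \eqref{eq:proj} hold at a point $e^{i\theta}=\omega e^{it}$ with $\omega=\pm1$ and $|t|\le n^{-2}$. Put $h=h(W_n)$. The numbers $\xi_j\omega^j$ are real and $|W_n'(\omega)|\ge h$. Expanding the sine and the cosine, we get
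\begin{align*}
|\im W_n(\omega e^{it})|&\ge|t|h-|t|^3n^4h/24\ge|t|h/2,\\
|\re W_n(\omega e^{it})-W_n(\omega)|&\le t^2n^3h/6\le\tfrac n3|\im W_n(\omega e^{it})|\le\eps b.
\end{align*}
Hence $|W_n(\omega)|\le4\eps b$. We conclude by Lemma \ref{lem:ball}(a) with $\delta=\max\{1,4\eps b\}$, which is at most $C\eps b$ by \eqref{eq:eps}.
\end{proof}

\subsection{Estimates on $Z_2$ and $Z_3$}
\begin{proof}[Proof of Lemma \ref{lem:C}]
We claim that for each $\phi\in\Phi$ there is $\theta_0\in\{\phi,\phi+n^{-3}\}$ with
\begin{equation}\label{eq:anchor}
h(Q)\le6n^3\big(b+|Q(e^{i\theta_0})|\big).
\end{equation}
This is clear if $h(Q)\le4bn^2$. Otherwise $|Q'(e^{i\phi})|\ge h(Q)/2$ by \eqref{eq:G2}. The second derivative of $\theta\mapsto Q(e^{i\theta})$ has modulus at most $n^3h(Q)/3$. The values at $\phi$ and $\phi+n^{-3}$ thus differ by at least $n^{-3}h(Q)/3$, and the claim follows.

Consider an arc of $Z_2$. It lies in $I_\phi=[\phi-\tau,\phi+\tau]$ for some $\phi\in\Phi$. Define
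\[
w_j(\theta)=
\begin{cases}
(\cos j\theta,\ \sin j\theta)&\text{if }\phi\notin\pi\Z,\\
(\cos j\theta,\ \sin(j\theta)/(n\sin\theta))&\text{if }\phi\in\pi\Z.
\end{cases}
\]
On the arc, $w_j=v_j$. The coordinates of $w_j$ are trigonometric polynomials of degree less than $n$, bounded by $1$ on $\R$. Bernstein's inequality gives $|w_j'|\le2n$.

Let $f=\sum_jQ_jw_j$, where $Q_j$ are the coefficients of $Q$. Then $\sup_\R|f|\le2nh(Q)$ and $|f(\theta_0)|\ge|Q(e^{i\theta_0})|$. Since $n|I_\phi|=2n^{-1/30}$, inequality \eqref{eq:anchor} and Lemma \ref{lem:length}(b) give $\Lambda(f,I_\phi)\le C$.

On $Z_2$ we have $s(\theta)\ge1/(2n)$, so \eqref{eq:proj} implies $|\sum_j\xi_jw_j(\theta)|\le6\eps b$. Apply \eqref{eq:cross} on the arc with $\delta=\max\{1,6\eps b\}$. Lemma \ref{lem:ball}(b) allows $K=C$. Summing over the arcs, we obtain $\PP_*(A_2\cap\Delta)\le C\eps$.

An arc of $Z_3$ lies in $I=[\phi-2/n,\phi+2/n]$ for some $\phi\in\pi\Z$. Take $w_j=e^{ij\theta}$ and $f=Q(e^{i\theta})$. Now \eqref{eq:anchor} and Lemma \ref{lem:length}(b) give $\Lambda(f,I)\le C\log n$. On $Z_3$ we have $s(\theta)\ge cn^{-1/30}$. By Lemma \ref{lem:ball}(c), we may use \eqref{eq:cross} on the arc with $\delta=3\eps bn^{-1/4}$ and $K=Cn^{1/30}$. In view of \eqref{eq:proj},
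\[
\PP_*(A_3\cap\Delta)\le C\eps\,n^{1/30-1/4}\log n\le C\eps.\qedhere
\]
\end{proof}

\subsection{Estimates on $Z_4$}
\begin{proof}[Proof of Lemma \ref{lem:D}]
Put $\delta=\eps b/n$, so that $\delta\ge n^{-2}$ by \eqref{eq:eps}. Let $I$ be an arc of $Z_4$, and let
\[
\Omega=\{re^{i\theta}:|r-1|\le\rho,\ \theta\in I\}.
\]
On $I$ we have $s(\theta)=1$. By Lemma \ref{lem:ball}(c), for each $r$ with $|r-1|\le\rho$ we may apply Lemma \ref{lem:cross} with $w_j=r^je^{ij\theta}$, $f=f_r:=Q(re^{i\theta})$ and $K=C$.

By \eqref{eq:cross} and Lemma \ref{lem:length}(a), the probability that $|W_n|\le\delta$ somewhere on the two circular sides of $\Omega$ is at most $Cn\delta/b=C\eps$. This finishes the case $\rho=0$. The endpoints of $I$ belong to $Z_2\cup Z_3$, so outside $A_2\cup A_3$ we have $|W_n|>\delta$ on the radial sides.

It remains to consider the event that $|W_n|>\delta$ on $\partial\Omega$ while $\min_\Omega|W_n|\le\delta$. On this event $W_n$ has a zero in $\Omega$, by the minimum modulus principle. By Rouch\'e's theorem it takes in $\Omega$ every value of modulus at most $\delta$. The area formula gives
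\[
\int_\Omega|W_n'|^2\one_{\{|W_n|\le\delta\}}\,dA\ge\pi\delta^2.
\]
By Markov's inequality and \eqref{eq:rice} with $k=2$, the probability of the event is at most
\begin{equation}\label{eq:area}
C\int_{1-\rho}^{1+\rho}\int_0^{2\pi}\Big(\frac{|f_r'|^2}{b^2+|f_r|^2}+n^2\Big)\,d\theta\,dr.
\end{equation}
For $u=\re f_r$ or $u=\im f_r$, integration by parts and Parseval's identity yield
\[
\int_0^{2\pi}\frac{(u')^2}{b^2+u^2}\,d\theta=-\frac1b\int_0^{2\pi}u''\arctan\frac ub\,d\theta\le\frac{\pi}{2b}\int_0^{2\pi}|u''|\,d\theta\le\frac{Cn^2\|Q\|_2}{b}.
\]
Therefore \eqref{eq:area} is at most $C\rho n^2(1+\|Q\|_2/b)\le C\eps$. Summing over the arcs completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:width}}\label{sec:width}

\subsection{Sufficiency}
Assume (ii) and $\E[\Psi(|\xi_0|)]<\infty$, and put $x_n=\Psi^{-1}(\lambda n)$. Then
\begin{gather*}
\lambda n\,\PP(|\xi_0|>x_n)\le\E[\Psi(|\xi_0|);\ |\xi_0|>x_n]\to0,\\
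\lambda nV(x_n)/x_n^2=\E\big[\xi_0^2\,\Psi(x_n)/x_n^2;\ |\xi_0|\le x_n\big]\to0.
\end{gather*}
The second limit follows by dominated convergence, since the integrand is at most $\Psi(|\xi_0|)$. Hence $\|W_n\|_2/x_n\to0$ in probability. Theorem \ref{thm:main} with $\eta=0$ gives (i).

\subsection{Two large coefficients}
The converse rests on the fact that two large coefficients of equal modulus pull many roots towards the circle. From now on $c$ and $C$ are absolute constants.

\begin{lemma}\label{lem:two}
Let $X_j$ be iid, bounded and symmetric, possibly identically zero. Let $g_j$ be iid standard Gaussian variables, independent of the $X_j$. Suppose that $L=L(n)$ satisfies $L/\sqrt n\to\infty$. There is $K$, depending only on the law of $X_0$, with the following property. For all large $n$ and all integers $a\ge0$ and $d\ge n/2$ with $a+d<n$, the polynomial
\[
P(z)=Lz^a(z^d-1)+\sum_{j=0}^{n-1}(X_j+g_j)z^j
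\]
has a root in $||z|-1|\le Kn^{-3/2}/L$ with probability at least $c$.
\end{lemma}

\begin{proof}
Put $S(\theta)=\sum_{j<n}X_je^{ij\theta}$ and $U(\theta)=\sum_{j<n}g_je^{ij\theta}$. Write $U=U_1+U_2$, where $U_\nu$ is the sum over $N_\nu$. Let $\theta\ne\theta'$ lie in $[\pi/5,4\pi/5]$. Summing geometric series shows that $n^{-1/2}U_\nu(\theta)$ has covariance $\frac14\mathrm{Id}+\mathrm{O}(1/n)$. It also shows that the cross-covariances of $n^{-1/2}U(\theta)$ and $n^{-1/2}U(\theta')$ are $\mathrm{O}(1/(n|\theta-\theta'|))$. Fix an absolute integer $R\ge1$ such that this pair has a density bounded by $C$ whenever $|\theta-\theta'|\ge R/n$.

Consider the points $\theta_l=2\pi Rl/d$, $l\in\Z$, that lie in $[\pi/4,3\pi/4]$. Their number $N$ is at least $cn$. Put
\[
I_l=[\theta_l-w,\theta_l+w],\qquad w=1/(L\sqrt n)=\mathrm{o}(1/n).
\]
Distinct intervals are at distance at least $R/n$. For an entire function $f$, let $[f]_l$ be the maximum of $|f|$ on the complex disc $|\theta-\theta_l|\le1/n$. By subharmonicity, $[f]_l^2$ is at most four times the mean of $|f|^2$ on the concentric disc of radius $2/n$. Consequently,
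\begin{equation}\label{eq:local}
\E\big([U_\nu]_l^2\big)\le Cn,\qquad\E\big([S]_l^2\big)\le Cn\,\E[X_0^2].
\end{equation}
Let $\beta>0$ be the mass of the unit disc under the centered planar Gaussian law with covariance $\frac12\E[X_0^2]\,\mathrm{Id}$. Set $\sigma=1/(\beta\sqrt n)$ and $F(\theta)=e^{-ia\theta}P(e^{i\theta})$.

\emph{Step 1: a small value gives a root.} Suppose that $[S]_l,[U]_l\le L/100$. Since $e^{id\theta_l}=1$, Cauchy's estimate shows that on the disc $|\theta-\theta_l|\le1/(8n)$,
\[
|F'(\theta)-iLd|\le Ld(e^{1/8}-1)+\frac{8n}{7}\cdot\frac{eL}{50}\le\frac{Ld}{2}.
\]
Thus $|F(\theta)-F(\theta')|\ge Ln|\theta-\theta'|/4$ on this disc. The set $\{\theta\in I_l:|F(\theta)|\le\sigma\}$ therefore has measure at most $8\sigma/(Ln)$. If it contains a point $\theta'$, then Rouch\'e's theorem, applied to $F$ and $F-F(\theta')$, gives a zero of $F$ within $5\sigma/(Ln)$ of $\theta'$. The corresponding root of $P$ satisfies $||z|-1|\le10\sigma/(Ln)$. This is the required bound with $K=10/\beta$.

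\emph{Step 2: the bounded part.} Let $\Theta$ be the set of $\theta$ such that $|S(\theta)|\le\sqrt n$ and $\theta\in I_l$ for some $l$ with $[S]_l\le L/100$. By Lindeberg's theorem,
\[
\PP(|S(\theta)|\le\sqrt n)\to\beta,\qquad\PP(|S(\theta)|\le\sqrt n,\ |S(\theta')|\le\sqrt n)\to\beta^2,
\]
uniformly over $\theta,\theta'\in[\pi/5,4\pi/5]$ with $|\theta-\theta'|\ge n^{-1/2}$. Closer pairs form a vanishing fraction of $(\bigcup_lI_l)^2$. By \eqref{eq:local}, the expected fraction of indices $l$ with $[S]_l>L/100$ also tends to zero. Chebyshev's and Markov's inequalities give $|\Theta|/(2wN)\to\beta$ in probability, uniformly in $d$. So, with probability at least $1/2$,
\begin{equation}\label{eq:Theta}
|\Theta|\ge c\beta\sqrt n/L.
\end{equation}
From now on we condition on values of the $X_j$ for which \eqref{eq:Theta} holds.

\emph{Step 3: the second moment.} Define $H=\sum_lH_l$, where
\[
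H_l=\one_{\{[U]_l\le L/100\}}\,\big|\{\theta\in\Theta\cap I_l:|F(\theta)|\le\sigma\}\big|.
\]
For $\theta\in\Theta\cap I_l$ we have $|P(e^{i\theta})-U(\theta)|\le Ldw+\sqrt n\le2\sqrt n$. Hence $\PP(|F(\theta)|\le\sigma)\ge c\sigma^2/n$. Given one of $U_1,U_2$, the same event has probability at most $C\sigma^2/n$. With \eqref{eq:local}, this gives
\[
\PP\big(|F(\theta)|\le\sigma,\ [U]_l>L/100\big)\le\frac{C}{L^2}\sum_{\nu=1}^2\E\big([U_\nu]_l^2\one_{\{|F(\theta)|\le\sigma\}}\big)\le\frac{C\sigma^2}{L^2}.
\]
The last term is $\mathrm{o}(\sigma^2/n)$. By \eqref{eq:Theta}, it follows that
\[
\E[H]\ge c|\Theta|\sigma^2/n\ge c\sigma/(Ln).
\]
Use the joint density bound for distinct intervals, and Step 1 within a single interval. This yields
\[
\E[H^2]\le C|\Theta|^2\frac{\sigma^4}{n^2}+\frac{8\sigma}{Ln}\E[H]\le C(\E[H])^2.
\]
Thus $\PP(H>0)\ge c$, and Step 1 provides the root.
\end{proof}

\subsection{Necessity}
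Suppose that (ii) fails, so that
\begin{equation}\label{eq:fail}
\limsup_{n\to\infty}\rho_nn^{3/2}\Psi^{-1}(4^{-k}n)=\infty\qquad\text{for every }k\ge1.
\end{equation}
We construct integers $n_k$ and independent variables $X^{(k)}$ with
\[
\PP(X^{(k)}=L_k)=\PP(X^{(k)}=-L_k)=\frac1{2n_k},\qquad\PP(X^{(k)}=0)=1-\frac1{n_k},
\]
where $L_k=\Psi^{-1}(4^{-k}n_k)$.

Set $n_0=1$ and suppose that $n_1,\ldots,n_{k-1}$ have been chosen. Since $\Psi(x)=\mathrm{o}(x^2)$, Lemma \ref{lem:two} applies with $L(n)=\Psi^{-1}(4^{-k}n)$ and with $X_0$ distributed as $X^{(1)}+\cdots+X^{(k-1)}$. Let $K_k$ be the constant it provides. By \eqref{eq:fail}, we can choose $n_k\ge4n_{k-1}$ such that the conclusion of the lemma holds for $n=n_k$ and $\rho_{n_k}\ge K_kn_k^{-3/2}/L_k$.

Let $\xi_0=g+\sum_kX^{(k)}$, where $g$ is an independent standard Gaussian variable. Almost surely the sum has finitely many nonzero terms. The function $\sqrt\Psi$ is subadditive, because $\sqrt{\Psi(x)}/x$ is non-increasing. Since $\E[\Psi(|X^{(k)}|)]=4^{-k}$, Minkowski's inequality gives
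\[
\big(\E[\Psi(|\xi_0|)]\big)^{1/2}\le\big(\E[\Psi(|g|)]\big)^{1/2}+\sum_{k\ge1}2^{-k}<\infty.
\]

Realize each coefficient as $\xi_j=g_j+\sum_kX_j^{(k)}$, and take $n=n_k$. With probability at least $1-n_k\sum_{m>k}1/n_m\ge2/3$, all $X_j^{(m)}$ with $m>k$ and $j<n$ vanish. There are at least $cn^2$ pairs $(a,d)$ as in Lemma \ref{lem:two}. For each of them,
\[
\PP\Big(\sum_{j<n}X_j^{(k)}z^j\equiv L_kz^a(z^d-1)\Big)=\frac{(1-1/n)^{n-2}}{4n^2}\ge\frac{c}{n^2}.
\]
These events are disjoint. By independence and Lemma \ref{lem:two}, we conclude that $\PP(m_{n_k}(\rho_{n_k})=0)\ge c$ for every $k$. Hence (i) fails, and Theorem \ref{thm:width} is proved.\qed

\appendix
\section{Arithmetic estimates}\label{sec:app}

Here $n$ is larger than an absolute constant, and $s=s(\theta)$ and $v_j=v_j(\theta)$ are as in \eqref{eq:v}.

\begin{lemma}\label{lem:gram}
Let $N\subset[0,n)$ consist of at least $n/4$ consecutive integers, and let $\theta\notin\pi\Z$. Then $\sum_{j\in N}\langle a,v_j\rangle^2\ge cn|a|^2$ for every $a\in\R^2$.
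\end{lemma}

\begin{proof}
Put $L=\lfloor n/8\rfloor$. We first check that $\sum_{l=1}^L\sin^2l\theta\ge cns^2$. If $L|\sin\theta|\ge2$, the sum is at least $L/2-1/(2|\sin\theta|)\ge L/4$. Otherwise $t=\dist(\theta,\pi\Z)<\pi/L$. Then $|\sin l\theta|\ge2lt/\pi$ for $l\le L/2$, so the sum is at least $cn^3t^2\ge cns^2$.

The matrix $\sum_{j\in N}v_jv_j^T$ has trace at most $2n$. By the Cauchy--Binet formula, its determinant is
\[
\frac1{s^2}\sum_{j,k\in N,\ j<k}\sin^2((k-j)\theta)\ge\frac{n}{8s^2}\sum_{l=1}^L\sin^2l\theta\ge cn^2.
\]
Its smaller eigenvalue is therefore at least $cn$.
\end{proof}

\begin{lemma}\label{lem:diff}
Let $z=re^{i\theta}$ with $|r-1|\le n^{-2}$ and $\dist(\theta,\Phi)\ge\tau$. If $u\in\C$ and $n^{-1/15}\le|u|\le n^2$, then
\[
\sum_{j\in N_\nu}\tn{\re(uz^j)}^2\ge n^{3/4},\qquad\nu=1,2.
\]
\end{lemma}

\begin{proof}
Put $x=\theta/(2\pi)$. Dirichlet's theorem gives $1\le\ell\le\ell_0$ with $\tn{\ell x}\le1/\ell_0$. The assumption on $\theta$ gives $\tn{\ell x}\ge\ell\tau/(2\pi)$. The integer $d=\ell\lceil n^{-1/15}/\tn{\ell x}\rceil$ therefore satisfies
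\[
d\le\ell_0+2\pi n^{29/30},\qquad n^{-1/15}\le\tn{dx}\le1/\ell_0.
\]
Since $|z^d-e^{id\theta}|\le2/n$, it follows that
\[
n^{-1/15}\le|z^d-1|\le7/\ell_0=4^{-60}.
\]

Let $k\ge0$ be the least integer for which $u'=u(z^d-1)^k$ has modulus at most $1/4$. Then
\[
|u'|\ge n^{-1/15}/4,\qquad4^k\le4(4n^2)^{1/60}\le5n^{1/30}.
\]
In particular $kd=\mathrm{o}(n)$, so $N=\{j\in N_\nu:j+kd\in N_\nu\}$ has at least $n/4$ elements. For $j\in N$ we have $|u'z^j|\le1/2$, and the binomial formula gives
\[
|\re(u'z^j)|=\tn{\re(u'z^j)}\le\sum_{m=0}^k\binom km\tn{\re(uz^{j+md})}.
\]
By Minkowski's inequality,
\[
\sum_{j\in N}|\re(u'z^j)|^2\le4^k\sum_{j\in N_\nu}\tn{\re(uz^j)}^2.
\]
Now $\re(u'z^j)=r^j\langle(\re u',-s\im u'),v_j\rangle$ and $s\ge cn^{-1/30}$. By Lemma \ref{lem:gram}, the left-hand side is at least $cns^2|u'|^2\ge cn^{4/5}$. The sum on the right is thus at least $cn^{23/30}$, which exceeds $n^{3/4}$ for large $n$.
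\end{proof}

\end{document}
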